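# Health Facility Location under an Online Budget: Using Randomization to Pass the Deterministic Coverage Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Health systems upgrade facilities over several years, with uncertain budgets and under expert guidance. The LEG framework of Trabelsi et al. lets an optimizer overrule the guidance on an α fraction of the facilities and secures a $1-e^{-\alpha\beta}$ fraction of the optimal coverage, where $\beta\le1$. We give a randomized planner that has the same allowance and a strictly larger guarantee for every $\alpha\in(0,1]$. The guarantee holds in expectation after every round, for every monotone submodular objective, given an exact solver for single budgets.

At $\alpha=1$ the problem is incremental submodular maximization. There our ratio is **0.8145**. The best published ratio, which uses the same solver, is 0.728, and no deterministic method can exceed 0.8. We also prove that no randomized method can exceed $71/81<0.877$. As $\alpha\to0$, our ratio is $\alpha-O(\alpha^2/\log(1/\alpha))$, which is optimal through the second-order term.

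**Keywords:** Health Facility Location, Online Budget, Expert Advice, Incremental Submodular Maximization

## 1 Introduction

A ministry that upgrades health posts cannot take back last year's upgrades, and it seldom knows next year's budget. It must also respect local knowledge that no coverage model contains. Trabelsi et al. [9] study this situation in Ethiopia. In their framework, a large language model (LLM) turns expert advice into district quotas, and a greedy rule may overrule these quotas on an α fraction of the selections. Their main result (Theorem 4.2, which contains the one-round Theorem 4.1) is

$$f(S)\ge(1-e^{-\alpha\beta})\,f(OPT_b),\tag{1}$$

where $f$ is the coverage, $b$ is the budget received so far, and β is a tolerance in the greedy rule.

At $\alpha=\beta=1$, Bienkowski et al. [2] recently raised the constant from $1-1/e$ to $1/1.373\approx0.728$ by building the plan out of optimal solutions for single budgets. They also showed that no deterministic plan can guarantee more than $4/5$, whatever its running time.

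We pass this barrier by randomizing over plans, and we improve (1) for every α.

### 1.1 Process description

Before the first round, the planner draws a random list of cells, called the *reserve*. In each round it builds just enough of this list to keep pace with an α fraction of the cumulative budget. All other facilities follow the LLM's quotas. The guarantee rests on the reserve alone, so it holds whatever the LLM recommends.

### 1.2 Contributions

▷ *A larger guarantee for every α.* Theorem 1 gives a ratio $\rho(\alpha)>1-e^{-\alpha}$ (see Table 1).

▷ *Randomization provably helps.* Since $\rho(1)>0.8145$, the randomized competitive ratio of incremental monotone submodular maximization is below 1.228. The deterministic ratio is at least 1.25.

▷ *Limits for all planners.* Theorem 2 bounds every ratio by α, and by $71/81$ at $\alpha=1$.

▷ *An improvement without a solver.* A small change to LEG replaces αβ in (1) by $\min\{\alpha,\beta\}$, deterministically and in polynomial time (Proposition 3).

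| α | 0.1 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| Bound (1), $\beta=1$ [9] | 0.0951 | 0.2211 | 0.3934 | 0.5276 | 0.6321 |
| Exact solver [2] | – | – | – | – | 0.728 |
| **Exact solver, Theorem 1** | **0.0981** | **0.2344** | **0.4303** | **0.6257** | **0.8145** |
| Upper limit, Theorem 2 | 0.1 | 0.25 | 0.5 | 0.75 | 71/81 |

*Table 1: Ratios valid for all budgets, rounded down.*

## 2 Related Works

### 2.1 Health facility location with advice

Choo et al. [3] study facility planning in Ethiopia under an online budget with proportionality targets. Trabelsi et al. [9] add LLM-generated quotas and derive (1) from the greedy analysis of [8]. We keep their interface with the LLM and change how the optimizer spends its share.

### 2.2 Incremental maximization

Bernstein et al. [1] introduced a general framework for nested solutions that are good at every cardinality. For objectives broader than ours, Disser et al. [4] gave a randomized 1.772-competitive algorithm. The closest work is [2]. From it we take the idea of moving toward one optimal set for a whole phase (Lemma 4) and the rule of choosing that set by gain per cell (Step 2B). Our hard instance extends their construction from rows and columns.

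Polynomially many value queries cannot beat $1-1/e$, even with randomization [7, 10]. Hence at $\alpha=1$ our ratio needs both the solver and the randomness.

### 2.3 Randomized scaling

Geometric scales with a random offset are a standard tool (see [4, 5, 6]). Matuschke et al. [6] also treat an unknown cardinality as a zero-sum game. The new ingredient here is the quantity that is scaled: the geometric mean of the optimum's marginal gain and the opponent's remaining weight.

## 3 Settings and Problem Formulation

### 3.1 Settings

The $n$ candidate cells are divided into districts, $V=T_1\uplus\dots\uplus T_r$. The objective $f:2^V\to\mathbb R_{\ge0}$ is monotone and submodular, with $f(\emptyset)=0<f(V)$. Population coverage is the main example. We write $OPT_b$ for a best set of $b$ cells and $x^+=\max\{x,0\}$.

*Rounds.* Round $t$ reveals a budget $b_t$. Put $B_t=b_1+\dots+b_t\le n$ and $B_0=0$. The LLM supplies quotas $d\in\mathbb N^r$ that sum to $b_t$, where $d_j$ is at most the number of unused cells in $T_j$. The planner then adds a set $A_t$ of $b_t$ unused cells, giving $S_t=A_1\cup\dots\cup A_t$.

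*Solver.* For $\gamma\in(0,1]$, a *γ-solver* returns for each $k$ a set $O_k$ with $|O_k|\le k$ and

$$v_k:=f(O_k)\ge\gamma f(OPT_k).$$

For coverage, an integer program with a certified optimality gap is such a solver. We may assume that $v_k$ is nondecreasing. We set $O_0=\emptyset$, and $O_k=O_n$ for $k>n$.

### 3.2 Problem formulation

The number of *overrides* in round $t$ is $\sum_j(|A_t\cap T_j|-d_j)^+$. A planner is *α-adherent* if this number never exceeds $\lceil\alpha b_t\rceil$. This is the allowance used in the proof of (1).

A planner has *ratio* ρ if

$$\mathbb E f(S_t)\ge\rho\, f(OPT_{B_t})\quad\text{after every round }t.$$

The budgets are unknown to the planner and do not depend on its random choices. The quotas may depend on anything, including those choices.

## 4 Proposed Method

### 4.1 Algorithm overview

Fix $\alpha\in(0,1]$ and let $N=\lceil\alpha n\rceil$. The reserve is a chain $\emptyset=C_0\subseteq\dots\subseteq C_N$ built in $N$ steps. A *step toward* a set $O$ adds the cell of $O$ with the largest marginal gain among those not yet in the reserve. If there is no such cell, the step does nothing.

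We use one of two constructions. Their guarantees are

$$\rho_A(\alpha)=\alpha\sup_{0<y<1}\frac{2(1-y)(1-\alpha y^2)}{(1+y)\ln(1/y)},\qquad
\rho_B(\alpha)=\alpha-\frac{c-1}{2c\ln c}\,\alpha^2,$$

where $c=1+\lfloor1/\alpha\rfloor$. Let $\rho(\alpha)=\max\{\rho_A(\alpha),\rho_B(\alpha)\}$.

**Step 1: Single-budget solutions.** Compute $O_1,\dots,O_n$.

**Step 2A: Reserve from a flow.** Let Φ be the least concave function on $[0,N]$ with $\Phi(k)\ge\alpha v_{\lfloor k/\alpha\rfloor}$ for $k=0,\dots,N$. Let $\mathcal K$ be the set of integers at which equality holds. Then $0,N\in\mathcal K$ and $\Phi(0)=0$. The function Φ is nondecreasing, and it is linear between consecutive points of $\mathcal K$.

For $j<k$ in $\mathcal K$, create an arc $(j,k)$ with *rate*

$$\sigma(j,k)=\Big(1-\frac{\alpha j}{k}\Big)\frac{\Phi(k)-\Phi(j)}{k-j}.$$

By linear programming, find a unit flow $(x_{jk})$ from $0$ to $N$ that maximizes $z$ subject to

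$$\sum_{j<k}x_{jk}\,\sigma(j,k)\,(\min\{k,m\}-j)^+\ \ge\ z\,\Phi(m)\qquad\text{for all }m\in\mathcal K.\tag{2}$$

Walk from $0$ to $N$, choosing each outgoing arc with probability proportional to its flow. For each arc $(j,k)$ taken, make steps $j+1,\dots,k$ toward $O_{\lfloor k/\alpha\rfloor}$.

**Step 2B: Reserve from geometric phases.** Draw $U$ uniformly from $[0,1)$. Group the steps $1,\dots,N$ into phases according to the intervals $(c^{i+U},c^{i+1+U}]$, $i\in\mathbb Z$. When a phase of $\ell$ steps begins with reserve $C$, choose $k\in\{\ell,\dots,n\}$ maximizing $(v_k-f(C))/k$. Make all $\ell$ steps toward $O_k$.

**Step 3: Merging with the advice.** Each round first builds the reserve cells that are due and then follows the quotas. The LLM refinement loop of [9] can be run on lines 4–6 before a round is committed.

> **Algorithm 1: ReserveAndAdvise**
>
> 1. Run Step 1 and set $S\gets\emptyset$.
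> 2. Run Step 2A if $\rho_A(\alpha)\ge\rho_B(\alpha)$, and Step 2B otherwise.
> 3. For each round $t$, do lines 4–6.
> 4. Receive $b_t$ and the quotas $d$.
> 5. Add each cell of $C_{\lceil\alpha B_t\rceil}\setminus S$ to $S$, decreasing its district's quota if that quota is positive.
> 6. While $|S|<B_t$, add the best unused cell from the districts with positive quota, and decrease its district's quota.

### 4.2 Theoretical guarantee

**Theorem 1.** *For every $\alpha\in(0,1]$, Algorithm 1 with a γ-solver is α-adherent, and after every round $t$,*

$$\mathbb E f(S_t)\ \ge\ \gamma\,\rho(\alpha)\,f(OPT_{B_t}).$$

*It makes $n$ solver calls and otherwise runs in polynomial time. Moreover:*

1. $\rho(\alpha)\ge\alpha-0.304\,\alpha^2>1-e^{-\alpha}$ *for all $\alpha\in(0,1]$;*
2. $\rho(1)>0.8145$;
3. $\rho(\alpha)\ge\alpha-\alpha^2/(2\ln(1/\alpha))$ *for $\alpha<1$.*

The next result bounds what any planner can achieve.

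**Theorem 2.** *Even for coverage functions and with unlimited computation, no α-adherent planner has ratio above α. At $\alpha=1$, no planner has ratio above $71/81$.*

Since $1-e^{-\alpha}=\alpha-\alpha^2/2+O(\alpha^3)$, Theorem 1 closes all but a vanishing fraction of the gap between (1) and the upper limit as $\alpha\to0$.

*Remark 1.* If there is only one round, the ratio γα follows at once from Lemma 4 by stepping toward $O_b$. The difficulty lies in serving all budgets with one nested plan.

*An Example.* In the hard instance of [2], twenty people form five rows and four columns. Five facilities cover one row each, and two facilities cover one column each. The optima for budgets 2 and 5 are 10 and 20. Building the columns first covers 10 and 16 people at these budgets, while building the rows first covers 8 and 20. Each plan falls to $4/5$ once. A fair coin between them covers 9 and 18 in expectation, which is $9/10$ of both optima. Program (2) computes mixtures of this kind.

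### 4.3 Supporting planners without a solver

Algorithm 1 has no parameter β. LEG uses β to avoid overrides that gain little, so on a given instance it may override less often. That feature can be kept with a better bound than (1), by counting overrides where LEG counts selections.

At each selection, let $e$ be the best unused cell, and let $e_d$ be the best unused cell in a district with positive quota. Choose $e$ if both of the following hold:

- the gain of $e_d$ is less than β times the gain of $e$;
- fewer than $\lceil\alpha b_t\rceil$ such choices have been made in this round.

Otherwise choose $e_d$ and decrease its district's quota.

**Proposition 3.** *For $\alpha,\beta\in[0,1]$, this rule is α-adherent and satisfies $f(S_t)\ge(1-e^{-\min\{\alpha,\beta\}})f(OPT_{B_t})$ after every round.*

## 5 Conclusions

A random reserve gives a larger worst-case coverage guarantee than greedy overrides, within the same allowance for departing from expert advice. At $\alpha=1$ its guarantee exceeds that of every deterministic method. We have not determined the optimal ratio, which at $\alpha=1$ lies between $0.8145$ and $71/81$.

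## References

[1] A. Bernstein, Y. Disser, M. Groß, S. Himburg. General bounds for incremental maximization. *Mathematical Programming* 191, 2022.

[2] M. Bienkowski, J. Blikstad, J. Byrka, M. Costa, Y. Disser, A. Lutz. Incremental submodular maximization: Better than greedy. *ESA*, 2026. arXiv:2606.28558.

[3] D. Choo, Y. Trabelsi, et al. Optimizing health coverage in Ethiopia: A learning-augmented approach and persistent proportionality under an online budget. arXiv:2509.00135.

[4] Y. Disser, M. Klimm, K. Schewior, D. Weckbecker. Incremental maximization via continuization. *ICALP*, 2023.

[5] M. Goemans, J. Kleinberg. An improved approximation ratio for the minimum latency problem. *Mathematical Programming* 82, 1998.

[6] J. Matuschke, M. Skutella, J. A. Soto. Robust randomized matchings. *Mathematics of Operations Research* 43, 2018.

[7] G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research* 3, 1978.

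[8] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14, 1978.

[9] Y. Trabelsi, G. Xiong, F. Getnet, S. Verguet, M. Tambe. Health facility location in Ethiopia: Leveraging LLMs to integrate expert knowledge into algorithmic planning. *AAMAS*, 2026. arXiv:2601.11479.

[10] J. Vondrák. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing* 42, 2013.

## A Proof of Theorem 1

**Definition.** For a path π from $0$ to $N$ in the graph of Step 2A, let $P_\pi$ be the continuous function on $[0,N]$ with $P_\pi(0)=0$ and slope $\sigma(j,k)$ along each arc $(j,k)$ of π.

The proof has three parts. Lemmas 4 and 5 show that the reserve built along π is worth at least $P_\pi$. Lemma 6, the main step, bounds the value of program (2). Lemma 7 analyzes Step 2B.

**Lemma 4** (cf. [2, Lemma 3.4]). *Let $K>0$ be a real number with $K\ge|O|$. After $\ell\le K$ steps from $C$ toward $O$, the value is at least*

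$$\Big(1-\frac\ell K\Big)f(C)+\frac\ell K f(O).$$

*Proof.* Let $q=|O\setminus C|$. If $q=0$, the claim follows from monotonicity. Otherwise, the gains of the first $q$ steps are nonnegative, and they are nonincreasing by submodularity. Their sum is $f(C\cup O)-f(C)\ge f(O)-f(C)$. The first $\ell$ steps therefore collect at least a $\min\{1,\ell/q\}\ge\ell/K$ fraction of this sum. ∎

**Lemma 5.** *The reserve built along π satisfies $f(C_m)\ge P_\pi(m)$ for $m=0,\dots,N$.*

*Proof.* Each rate is at most the slope of the corresponding chord of Φ. Hence $P_\pi(j)\le\Phi(j)$ at every node $j$ of π.

We use induction over the arcs. Suppose that $f(C_j)\ge P_\pi(j)$ and that $(j,k)$ is the next arc. Its target set has at most $k/\alpha$ cells and has value $\Phi(k)/\alpha$. For $0\le\ell\le k-j$, Lemma 4 with $K=k/\alpha$ gives

$$f(C_{j+\ell})\ge\Big(1-\frac{\alpha\ell}k\Big)P_\pi(j)+\frac\ell k\Phi(k)\ge P_\pi(j)+\ell\,\frac{\Phi(k)-\alpha\Phi(j)}k.$$

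Let $s=(\Phi(k)-\Phi(j))/(k-j)$. Concavity and $\Phi(0)=0$ give $\Phi(j)\ge js$. Therefore

$$\Phi(k)-\alpha\Phi(j)=(k-j)s+(1-\alpha)\Phi(j)\ge(k-\alpha j)s=k\,\sigma(j,k),$$

and so $f(C_{j+\ell})\ge P_\pi(j+\ell)$. ∎

**Lemma 6.** *For every $y\in(0,1)$, the optimal value of program (2) is at least*

$$R=\frac{2(1-y)(1-\alpha y^2)}{(1+y)\ln(1/y)}.$$

*Proof.* The arc probabilities of a random path form a unit flow, and for this flow the left side of (2) equals $\mathbb E P_\pi(m)$. Apply the minimax theorem to the finite game with payoff $P_\pi(m)-R\,\Phi(m)$. It then suffices to show that for all weights $w_m\ge0$, $m\in\mathcal K$, some path satisfies

$$\sum_m w_mP_\pi(m)\ \ge\ R\sum_m w_m\Phi(m).\tag{3}$$

*Rewriting both sides.* For $x\in(0,N]$, let $u(x)$ be the left derivative of Φ, and put

$$W(x)=\sum_{m\ge x}w_m,\qquad\psi(x)=\sqrt{u(x)W(x)}.$$

All three functions are nonnegative and nonincreasing. They are constant on $(j,k]$ whenever $j,k$ are consecutive in $\mathcal K$. Exchanging sum and integral gives

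$$\sum_m w_m\Phi(m)=\int_0^N\psi^2=:M,\qquad
\sum_m w_mP_\pi(m)=\sum_{(j,k)\in\pi}\sigma(j,k)\int_j^kW.$$

*A linear bound for one arc.* Let $\delta(s)=(1-s)/(1-\alpha s)$ for $s\in[0,1)$. This function is positive. It is also concave, because

$$\delta(s)=\frac1\alpha-\frac{1-\alpha}{\alpha(1-\alpha s)}.$$

Let $p-qs$ be its tangent at $s=y^2$. Then $\delta(s)\le p-qs$ and $p-qy^2=\delta(y^2)$. Letting $s\to1$ shows that $p\ge q$.

By definition, $\sigma(j,k)=\big(\int_j^ku\big)/\big(k\,\delta(j/k)\big)$. For every $\tau\ge0$,

$$\begin{aligned}
\sigma(j,k)\int_j^kW&\ge\frac{\big(\int_j^k\psi\big)^2}{k\,\delta(j/k)}&&\text{(Cauchy–Schwarz)}\\
&\ge2\tau\int_j^k\psi-\tau^2k\,\delta(j/k)&&\text{(completing the square)}\\
&\ge2\tau\int_j^k\psi-\tau^2(pk-qj).&&\text{(tangent bound)}
\end{aligned}\tag{4}$$

When $j=k$, the last expression is at most zero, since $p\ge q$.

*A random path.* For $\lambda>0$, the set $\{x:\psi(x)\ge\lambda\}$ has the form $(0,k(\lambda)]$ with $k(\lambda)\in\mathcal K$. Draw $U$ uniformly from $[0,1)$ and set

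$$\lambda_i=y^{i+U},\qquad k_i=k(\lambda_i)\qquad(i\in\mathbb Z).$$

The sequence $k_i$ is nondecreasing and bounded, and it equals $0$ for all sufficiently negative $i$. Let π visit its distinct values and then $N$, if $N$ has not yet been reached.

Fix $\theta>0$ and sum (4) over the pairs $(k_{i-1},k_i)$, with $\tau=\theta\lambda_i$. Pairs with $k_{i-1}=k_i$ only lower the right side, and an extra last arc only raises the left side. The series converge absolutely. Since $\lambda_i=y\lambda_{i-1}$,

$$\sum_i\lambda_i^2(pk_i-qk_{i-1})=(p-qy^2)\sum_i\lambda_i^2k_i.$$

Consequently,

$$\sum_m w_mP_\pi(m)\ \ge\ 2\theta\sum_i\lambda_i\int_{k_{i-1}}^{k_i}\psi\ -\ \theta^2\delta(y^2)\sum_i\lambda_i^2k_i.\tag{5}$$

*Taking expectations.* Put $L=\ln(1/y)$. For every nonnegative measurable φ, a change of variables gives

$$\mathbb E\sum_i\varphi(\lambda_i)=\frac1L\int_0^\infty\varphi(\lambda)\,\frac{d\lambda}\lambda.$$

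A point $x$ lies in $(k_{i-1},k_i]$ exactly when $y\psi(x)<\lambda_i\le\psi(x)$. Hence

$$\mathbb E\sum_i\lambda_i\int_{k_{i-1}}^{k_i}\psi=\frac1L\int_0^N\psi(x)\int_{y\psi(x)}^{\psi(x)}d\lambda\,dx=\frac{1-y}LM.$$

Similarly, $x\le k_i$ exactly when $\lambda_i\le\psi(x)$. Hence

$$\mathbb E\sum_i\lambda_i^2k_i=\frac1L\int_0^N\int_0^{\psi(x)}\lambda\,d\lambda\,dx=\frac M{2L}.$$

Choose $\theta=2(1-y)/\delta(y^2)$. The right side of (5) then has expectation

$$\frac{2(1-y)^2}{L\,\delta(y^2)}\,M=RM.$$

So some value of $U$ gives a path satisfying (3). ∎

**Lemma 7.** *The reserve of Step 2B satisfies $\mathbb E f(C_{\lceil\alpha b\rceil})\ge\rho_B(\alpha)\,v_b$ for $1\le b\le n$.*

*Proof.* Put $m=\lceil\alpha b\rceil$ and $K=m/\alpha\ge b$. Consider a phase whose first step is $a\le m$. Its last step is smaller than the integer $ca$, so its length satisfies $\ell\le(c-1)a\le K$. The index $\max\{b,\ell\}$ is therefore a candidate of size at most $K$ and value at least $v_b$.

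If the phase starts with $f(C)<v_b$, the chosen $k$ thus has $(v_k-f(C))/k\ge(v_b-f(C))/K$. By Lemma 4, the first $\ell'$ steps of the phase multiply the gap $(v_b-f)^+$ by at most $1-\ell'/K$. A gap that is already zero stays zero.

Let $\ell_i$ be the number of steps of phase $i$ among the first $m$. Then $\sum_i\ell_i/K=\alpha$, and Bonferroni's inequality gives

$$f(C_m)\ge\Big(1-\prod_i\Big(1-\frac{\ell_i}K\Big)\Big)v_b\ge\Big(\alpha-\frac1{K^2}\sum_{i<i'}\ell_i\ell_{i'}\Big)v_b.\tag{6}$$

Let $X_a$ be the left endpoint of the interval containing step $a$. Exactly $\lfloor X_a\rfloor$ steps belong to earlier phases, so

$$\sum_{i<i'}\ell_i\ell_{i'}=\sum_{a=1}^m\lfloor X_a\rfloor.$$

The variable $X_a$ has density $1/(x\ln c)$ on $[a/c,a)$. Its mean is $\mu a$, where $\mu=(c-1)/(c\ln c)$. We claim that

$$\mathbb E\lfloor X_a\rfloor\le\mu\,(a-\tfrac12).\tag{7}$$

For $a=1$ the left side is zero. For $a\ge2$, condition on $X_a\ge1$. The density is then proportional to $1/x$ on some interval $[x_0,a)$ with $1\le x_0\le a/2$. We use two estimates.

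- The conditional mean of $X_a$ is at most its value for $x_0=a/2$, which is $a/(2\ln2)<0.73a$.
- On an interval $[j,j+1)$ with $j\ge1$, the fractional part $s$ has density proportional to $1/(j+s)$. Because $(1+s)/(j+s)$ is nondecreasing in $s$, the mean of $s$ is least for $j=1$, where it equals $1/\ln2-1>0.44$. Truncating the interval from the left only raises this mean.

Since $0.44>0.73/2$, the conditional mean of the fractional part is at least that of $X_a/(2a)$. Thus

$$\mathbb E\lfloor X_a\rfloor\le\Big(1-\frac1{2a}\Big)\mathbb E\big[X_a\mathbf 1_{X_a\ge1}\big]\le\mu\,(a-\tfrac12),$$

which is (7). Summing over $a\le m$ gives $\mu m^2/2$. By (6), $\mathbb E f(C_m)\ge(\alpha-\mu\alpha^2/2)v_b=\rho_B(\alpha)v_b$. ∎

*Proof of Theorem 1.* **Adherence.** The number of cells added in line 5 is at most

$$\lceil\alpha B_t\rceil-\lceil\alpha B_{t-1}\rceil\le\lceil\alpha b_t\rceil\le b_t.$$

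Every other cell is charged to a quota, so the planner is α-adherent. Throughout a round, each quota is at most the number of unused cells in its district, and the quotas sum to at least $B_t-|S|$. Hence line 6 can always be completed. The flow program has $O(n^2)$ variables, so the work outside the solver is polynomial.

**Coverage.** Let $b=B_t$ and $m=\lceil\alpha b\rceil$. Whatever the quotas are, $S_t\supseteq C_m$. It therefore suffices to show that $\mathbb E f(C_m)\ge\rho(\alpha)v_b$. For Step 2B this is Lemma 7.

In Step 2A, the walk uses arc $(j,k)$ with probability $x_{jk}$. By Lemma 6,

$$\mathbb E P_\pi\ge\frac{\rho_A(\alpha)}\alpha\,\Phi\quad\text{on }\mathcal K.$$

Both sides are linear between consecutive points of $\mathcal K$, so the inequality holds on all of $[0,N]$. Since $\lfloor m/\alpha\rfloor\ge b$, we have $\Phi(m)\ge\alpha v_b$. Lemma 5 now gives $\mathbb E f(C_m)\ge\rho_A(\alpha)v_b$.

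**Estimate 1.** The coefficient $(c-1)/(2c\ln c)=\frac12\int_0^1c^{-s}\,ds$ decreases with $c$. For $\alpha\le1/2$ we have $c\ge3$, so the coefficient is at most $1/(3\ln3)<0.304$. For $\alpha>1/2$, the choice $y=2/5$ gives

$$\rho_A(\alpha)/\alpha\ge0.935\,(1-0.16\,\alpha)\ge1-0.304\,\alpha.$$

On the other hand,

$$\alpha-(1-e^{-\alpha})=\alpha^2\int_0^1(1-s)e^{-\alpha s}\,ds\ge\frac{\alpha^2}e>0.304\,\alpha^2.$$

**Estimate 2.** The choice $y=2/7$ gives $\rho_A(1)\ge50/(49\ln3.5)>0.8145$.

**Estimate 3.** This follows from the formula for $\rho_B$ and $c>1/\alpha$. ∎

## B Proofs of Theorem 2 and Proposition 3

*Proof of Theorem 2.* For the first claim, take two districts of $b$ cells each. The cells of the first district cover one person each, with no overlap, and those of the second cover nobody. In a single round of budget $b$, let the advice assign everything to the second district. An α-adherent planner covers at most $\lceil\alpha b\rceil$ people, while the optimum covers $b$. Now let $b\to\infty$.

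For the second claim, arrange 180 people in 4 rows, 9 columns and 5 layers. There are 14 facilities:

- one *central* facility covers layer 1;
- each of four *row* facilities covers layers 1–3 of its row;
- each of nine *column* facilities covers all layers of its column.

The optima for budgets 1, 4 and 9 are at least 36, 108 and 180, which sum to 324. A set of $k$ facilities containing $p\in\{0,1\}$ central facilities and $q$ row facilities leaves

$$\Gamma_k(p,q)=(9-k+p+q)\big(8+(4-q)(3-p)\big)$$

people uncovered. For $k=4$ and $k=9$ the values are as follows.

| $q$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\Gamma_4(0,q)$ | 100 | 102 | 98 | 88 | 72 |
| $\Gamma_4(1,q)$ | 96 | 98 | 96 | 90 | – |
| $\Gamma_9(0,q)$ | 0 | 17 | 28 | 33 | 32 |
| $\Gamma_9(1,q)$ | 16 | 28 | 36 | 40 | 40 |

Use round budgets 1, 3 and 5, so that the cumulative budgets are 1, 4 and 9. Neither $p$ nor $q$ can decrease between rounds. There are three cases for the first facility.

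- If it is central, then $\Gamma_1=144$ and $p=1$ throughout, so $\Gamma_4+\Gamma_9\ge112$.
- If it is a row facility, then $\Gamma_1=153$ and $q\ge1$ throughout, so $\Gamma_4+\Gamma_9\ge104$.
- If it is a column facility, then $\Gamma_1=160$ and $\Gamma_4+\Gamma_9\ge100$.

In every case the uncovered counts sum to at least 256. The three coverages therefore sum to at most $540-256=284$, and the same holds in expectation. Any ratio ρ must satisfy $324\rho\le284$, that is, $\rho\le71/81$. ∎

*Proof of Proposition 3.* Adherence is built into the rule. Fix $b=B_t$, and let $\Delta=(f(OPT_b)-f(S))^+$ for the current set $S$. By monotonicity and submodularity, the best unused cell has gain at least $\Delta/b$. Choosing it multiplies Δ by at most $e^{-1/b}$. Choosing a cell with at least β times its gain multiplies Δ by at most $e^{-\beta/b}$. No selection increases Δ.

Consider a round $i\le t$. If its allowance is used up, then at least $\alpha b_i$ of its selections are best cells. Otherwise, all $b_i$ selections have at least β times the best gain. In both cases the round multiplies Δ by at most $e^{-\min\{\alpha,\beta\}b_i/b}$. Multiplying over the first $t$ rounds proves the claim. ∎
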